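# Multivariate Mode Hunting without Smoothness: Significance of Antimodes on Random Segments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two candidate modes of a density on $\mathbf R^p$, $p\ge2$, are often kept apart when the segment joining them carries an antimode. For a fixed segment this cannot be tested without smoothness assumptions. We show that randomness in the endpoints can replace smoothness. We construct an upper bound for the minimum and a lower bound for the maximum of the density along all segments of at least a given length in a box, except for a set of lines of prescribed small measure. The confidence level holds in finite samples: for every density in the first case, and for every density below a known constant in the second. For such bounded densities we obtain an overall significance level for antimode tests between candidates selected from the same data. A random displacement of the candidates of smaller order than $n^{-1/p}$ suffices for consistency. Suppose that the endpoints are spread over a fixed box, that peaks and valleys have fixed width, and that the true density is Hölder of order $\beta\in[0,1]$. Then the smallest depth detectable by a test valid for all these bounded densities is $n^{-(1+\beta)/(2\beta+p)}$, up to logarithms. Our method attains this rate without knowledge of $\beta$.

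*Keywords:* antimode, finite sample inference, minimax testing, modality, moment matching, velocity averaging.

*AMS subject classification:* Primary 62G10, 62G15; secondary 62H30, 60D05.

## 1 Introduction

Our subject is the significance of a valley between two candidate modes of a density $f$ on $\mathbf R^p$, $p\ge2$. We want statements that refer to $f$ itself, hold at every sample size, and do not rely on smoothness.

Following Hartigan (1975), clusters are often identified with modal regions. Burman and Polonik (2009) turned this idea into a feasible procedure. They select a few candidates and keep two of them apart when a nearest neighbor estimate has a significant antimode on the segment between them. Two matters remained open. The critical values treat the candidates as non-random, so the final outcome has no overall significance level. Also, the theory needs two derivatives of $f$ together with undersmoothing. For the neighborhood sizes they recommend, the authors propose to read the test as one about a smoothed density.

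The second difficulty looks fundamental. Raising $f$ on a very thin tube around a given segment removes the antimode, and the sample does not notice. We show that this obstruction can affect only a small fraction of the segments at a time, and we determine what inference is possible on the others.

We say that $[x,y]$ *has an antimode* if it contains non-overlapping subsegments $I_1,I_2,I_3$, in this order, with

$$\operatorname{ess\,inf}_{I_2}f<\min\{\operatorname{ess\,sup}_{I_1}f,\ \operatorname{ess\,sup}_{I_3}f\}.$$

Essential bounds refer to length. For continuous positive $f$ this says that the null hypothesis of Burman and Polonik fails on some subsegment of $[x,y]$.

Given a box, a resolution $r$ and a tolerance $\eta$, we construct functions $\widehat U$ and $\widehat L$ with the following property. With probability at least $1-\alpha$,

$$\operatorname{ess\,inf}_If\le\min_I\widehat U,\qquad \operatorname{ess\,sup}_If\ge\max_I\widehat L \tag{1}$$

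for all segments $I$ of length at least $r$ in the box, except those on a set of lines of measure at most $\eta$. The first inequality holds for every density. The second needs a known bound $f\le M$, which cannot be dispensed with. The inequalities (1) are all that an antimode test uses of a confidence band. They have three consequences.

(i) *Overall significance.* Let $f\le M$ and select a bounded number of candidates from the data by any rule. After each has been moved at random within a cell of side $\rho$, all pairwise antimode declarations are simultaneously correct with probability $1-\alpha$. The tests are consistent if $n\rho^{p-1}/\log n\to\infty$. Thus $\rho$ may be much smaller than the spacing $n^{-1/p}$ of the observations.

(ii) *Modal regions.* For every density, $\widehat U$ certifies that all polygonal paths between two regions drop below a given level, provided their edges have length at least $r$ and avoid the exceptional lines.

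(iii) *Optimal rates.* Fix the box, $r$ and $\eta$. If $f\le M$ happens to be Hölder of order $\beta\in[0,1]$, then antimodes of fixed width are found as soon as their depth exceeds

$$n^{-(1+\beta)/(2\beta+p)} \tag{2}$$

times a power of $\log n$. Up to logarithms, no test that is valid for all $f\le M$ does better, whatever distribution is chosen in advance for the endpoints. Smoothness beyond $\beta=1$ does not improve the exponent.

The rate (2) is $n^{-1/p}$ for merely bounded densities and $n^{-2/(p+2)}$ for Lipschitz densities. In the plane it is $n^{-1/2}$ for every $\beta$. For comparison, a confidence band over a known Hölder ball has width at least of order $n^{-\beta/(2\beta+p)}$. On a fixed segment no test beats $n^{-2/(p+3)}$, even if two bounded derivatives are assumed under the null hypothesis.

The reason behind (1) is geometric. If many lines avoid a set $E$, then the proportion of such lines through a point is a function that vanishes on $E$ and has half a derivative in $L_2$, however irregular $E$ may be. From this function we carve out a region of small perimeter that almost misses $E$. Regions of small perimeter are few enough to be searched with the data.

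We now turn to related work. In one dimension, lower confidence bounds for the number of modes need no smoothness (Donoho, 1988; Dümbgen and Walther, 2008). In higher dimensions, Genovese et al. (2016) and Kim et al. (2016) base their inference on a kernel-smoothed density and pass to $f$ under regularity conditions. Eckle et al. (2018) test monotonicity on wedges. Closest to our aim are Walther and Zhao (2023), whose mode hunting has finite sample guarantees without smoothness. Their guarantees concern averages of $f$ over rectangles. Recent work on merging modal clusters (Wang and Hu, 2026) and on gradient lines (Arias-Castro and Qiao, 2026) assumes a smooth density. We know of no earlier statement of type (1). Ordinary confidence intervals for $f(x)$ cannot shrink without smoothness assumptions (cf. Low, 1997).

Several of our tools are borrowed. The half derivative is the velocity averaging lemma of Golse et al. (1988). For related estimates on projections and on free paths see Mattila (1990) and Bourgain et al. (1998). Giving up coverage on a small set appears in Cai et al. (2014), and controlling bias by an estimated quadratic functional in Robins and van der Vaart (2006). The lower bounds use the second moment method (Ingster and Suslina, 2003) and moment matching (Lepski et al., 1999; Wu and Yang, 2019).

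Section 2 describes the method, and Section 3 gives examples that explain its form. The main results are stated in Section 4 and proved in Section 5. Section 6 collects the lemmas used in these proofs.

## 2 The method

Let $X_1,\dots,X_n$, $n\ge2$, be i.i.d. with Borel density $f$. Fix a closed box $D$ of volume $v$ and put $m=nv$. The box may be the whole region of interest or a thin tube around two candidates. We identify $D$ with $[0,1]^p$ by an affine map. Lengths, balls and Hölder conditions refer to these coordinates, while the values of $f$ are not rescaled. For a set $\mathcal E$ of lines, $\nu(\mathcal E)$ is the probability that the line through two independent uniform points of $D$ belongs to $\mathcal E$.

The inputs are $\alpha,\eta,r\in(0,1)$ and $M\ge1$. Unless stated otherwise, constants $c,C,C_0,C_1$ are positive and depend only on $p$. The method has three steps.

**Step (I): Windows, histograms and roughness.** Partition $D$ into cubes $W$, called windows, of side $\sigma=1/\lceil(2\sqrt p+1)/r\rceil$. Within a window, $|\cdot|$ and $\int$ refer to Lebesgue measure normalized by $|W|=1$. A cube of *level* $j$ is one of the $2^{jp}$ dyadic subcubes of $W$.

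Split the sample into two groups of size $\lfloor n/2\rfloor$ and let $N=\lfloor n/2\rfloor v\sigma^p$. For a function $\phi$ vanishing outside $W$, let $P_1\phi$ and $P_2\phi$ be $N^{-1}\sum\phi(X_i)$, summed over the first and the second group. Both have expectation $\int\phi f$. Let $\widehat f_j$ be the histogram that equals $P_1\mathbf 1_Q/|Q|$ on each cube $Q$ of level $j$, and put

$$\widehat H_i=\widehat f_i-\widehat f_{i-1},\qquad \widehat V_i(A)=P_2(\widehat H_i\mathbf 1_A).$$

The statistic $\widehat V_i(A)$ estimates the roughness of $f$ on $A$ at level $i$. We need the numbers

$$\begin{gathered}\ell=\log\frac{40(1+Mm)^4}{\alpha},\qquad b_j=\frac{\ell\,2^{jp}}N,\qquad \theta_k=\sqrt{Mb_{k+1}},\\ \kappa_k=4\sqrt k\,2^{-k}\theta_k+M4^{-k},\qquad \mu_k=\frac{C_0k^2\kappa_k}{(\eta\sigma)^2},\end{gathered} \tag{3}$$

where $C_0$ is fixed in the proof of Theorem 4.1. A level $k\ge1$ is *usable* in $W$ if $b_k\le M$ and the data pass two checks:

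$$\widehat f_j\le2(M+b_j)\quad\text{on }W,\qquad 0\le j\le2k, \tag{4}$$

$$P_2(\widehat H_i^2\mathbf 1_Q)\le100M^2b_i|Q|,\qquad k<i\le2k,\quad Q\text{ of level}\le2k-i. \tag{5}$$

**Step (II): Bounds for each window.** A *chain* $S$ of depth $k$ is a sequence $W=S_0\supset S_1\supset\dots\supset S_k$ in which $S_j$ is a possibly empty union of cubes of level $j$. Define

$$\pi(S)=1+\sum_{j=1}^k2^j|S_{j-1}\setminus S_j|,\qquad \widehat\Phi(S)=\sum_{i=k+1}^{2k}\frac{\widehat V_i(S_{2k-i})}{2^i\kappa_k}, \tag{6}$$

so that $\pi(S)-1$ is proportional to the total surface area of the deleted cubes. Our test statistics are

$$T_k^\pm(\lambda)=\min_S\Big\{\pm\int_{S_k}(\lambda-\widehat f_k)-\widehat\Phi(S)+3\kappa_k\pi(S)\Big\}, \tag{7}$$

with the minimum over all chains of depth $k$. With $\inf\emptyset=\infty$ and $\sup\emptyset=0$, put

$$\widehat U_W=\inf\{\lambda+\mu_k:\ k\text{ usable},\ 0\le\lambda\le2M-\mu_k,\ T_k^+(\lambda)\ge0\},$$

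$$\widehat L_W=\sup\{\lambda-\mu_k:\ k\text{ usable},\ \mu_k\le\lambda\le M,\ T_k^-(\lambda)\ge0\}.$$

**Step (III): Plotting and testing.** For $z\in D$ let $\widehat U(z)$ be the largest $\widehat U_W$, and $\widehat L(z)$ the smallest $\widehat L_W$, among the windows at distance at most $r$ from $z$. Plot both functions along $[x,y]$. We *declare an antimode* if $[x,y]$ contains non-overlapping subsegments $I_1,I_2,I_3$, in this order and each of length at least $r$, with

$$\min_{I_2}\widehat U<\min\{\max_{I_1}\widehat L,\ \max_{I_3}\widehat L\}. \tag{8}$$

### 2.1 Note on the statistic and its computation

In $T_k^+$ the set $S_k$ stands for the region used by lines on which $f$ stays high. The first term measures how far $f$ lies below $\lambda$ there. The second allows for holes in $f$ that are too small to be located, and the third absorbs the noise. Roughness at level $i$ is localized only to the mirror level $2k-i$. A finer localization would be too noisy, while a coarser one would count irrelevant roughness outside $S_k$. This balance produces the exponent in (2).

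All terms of (7) are sums over cubes. The minimum is therefore found in one pass up the dyadic tree, comparing at each cube the cost of deleting it with the least cost of keeping it (cf. Donoho, 1997). The trees have at most $2Mm$ nodes in total. Levels beyond $k$ involve only cubes that contain observations. Since $T_k^\pm$ is monotone in $\lambda$, the bounds can be computed by bisection.

## 3 Illustrations

Let the endpoints $(x,y)$ be independent of the sample. A test $\varphi$, which may depend on both, is *valid* for a class of densities if

$$P_f(\varphi=1\text{ and }[x,y]\text{ has no antimode})\le\alpha \tag{9}$$

for all $f$ in the class.

### 3.1 A fixed segment

Let $f\le M$, and replace $f$ on $D$ by its average over $D$. Then no segment in $D$ has an antimode, and the law of the sample changes by at most $Mm$ in total variation. A test valid for all densities bounded by $M$ therefore has power at most $\alpha+Mm$ on segments in $D$. In particular it is powerless on a fixed segment, and asymptotically powerless in a tube of bounded length and width $\rho$ with $n\rho^{p-1}\to0$.

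Next let $f_1(z)=1+\delta\cos(2\pi z_1)$ on the unit cube, and let the segment be the axis of the cube in the first coordinate direction. Obtain $f_0$ by multiplying the cosine by a smooth function of $z_2,\dots,z_p$ that rises from $0$ on the axis to $1$ at distance $h$. Then $f_0$ is constant on the segment. For $\delta\asymp h^2$ its second derivatives stay bounded, and the $\chi^2$-distance between $f_0$ and $f_1$ is $O(\delta^2h^{p-1})$. So depths $o(n^{-2/(p+3)})$ cannot be detected even by a test that is valid only on a ball in $C^2$.

### 3.2 Unbounded densities

Given any $f$, draw $Z_1,\dots,Z_q$ from $f$. Let $g$ be the average of the conditional densities of $f$ on the grid cubes of side $h$ that contain the $Z_j$. Averaged over the $Z_j$, a sample from $g$ is within $n^2/q$ in total variation of a sample from $f$. But $g$ vanishes on all lines outside a set of $\nu$-measure $O(qh^{p-1})$. Let $h\to0$ and then $q\to\infty$. If the law of the line has a bounded $\nu$-density, a test valid for all densities thus has power at most $\alpha$. Some restriction such as $f\le M$ is needed to certify peaks.

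### 3.3 A perforated plateau

This example is heuristic and is made rigorous in Theorem 4.4. Punch random holes of diameter $h$ and depth $a$ into a constant density, filling a fraction $ch$ of the volume. A segment passes about $1/h$ possible sites, so for small $c$ it usually misses all holes and sees no valley. The average density has nevertheless dropped by $cah$.

For $a=h^\beta$ and $h\approx n^{-1/(2\beta+p)}$ the holes can imitate the roughness of a Hölder function, which gives (2). For $a\approx1$ and $h\approx n^{-2/(p+2)}$ they escape even a goodness-of-fit test against a known smooth density.

## 4 Finite sample results and rates

**Assumptions.** These are in force only where mentioned.

A1. $f\le M$ on $D$.

A2. $|f(z)-f(z')|\le L_0\|z-z'\|^\beta$ for distinct $z,z'\in D$, where $\beta\in[0,1]$ and $L_0>0$.

A1 implies A2 with $\beta=0$ and $L_0=M$. The method uses neither $\beta$ nor $L_0$.

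Let $B(z)$ be the set of points of $D$ within distance $2r$ of $z$. In the spirit of Chaudhuri and Dasgupta (2010), define the *depth* of a segment by

$$\Delta_f(x,y)=\sup\Big\{\inf_{B(z')\cup B(z'')}f-\sup_{B(z)}f\Big\},$$

where $z',z,z''$ range over points of $[x,y]$ in this order.

**Theorem 4.1** *Let $p\ge2$. For every density $f$ there is an event of probability at least $1-\alpha$ on which the following statements hold, with a data-dependent set $\mathcal E$ of lines satisfying $\nu(\mathcal E)\le\eta$.*

*(i) For every segment $I\subset D$ of length at least $r$ whose line is not in $\mathcal E$, we have $\operatorname{ess\,inf}_If\le\min_I\widehat U$.*

*(ii) Under A1, also $\operatorname{ess\,sup}_If\ge\max_I\widehat L$ for these segments. Hence every antimode declared on a line outside $\mathcal E$ is real.*

*(iii) Assume A1 and A2, and put $t=m/\ell$. There are $t_0$ and $C'$, depending only on $p,r,\eta,M,\beta,L_0$, such that for $t\ge t_0$ and all $z\in D$*

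$$\widehat U(z)\le\sup_{B(z)}f+\epsilon,\qquad \widehat L(z)\ge\inf_{B(z)}f-\epsilon,\qquad \epsilon=C'(\log t)^{5/2}\,t^{-\frac{1+\beta}{2\beta+p}}. \tag{10}$$

*Hence an antimode is declared on every segment with $\Delta_f(x,y)>2\epsilon$.*

**Remarks.** (i) If (8) occurs repeatedly along one segment, the same event gives a lower bound for the number of modes on it.

(ii) The rate depends on the box only through $m$. For fixed $\alpha$ we have $t\asymp m/\log m$, so $\epsilon\to0$ whenever $m\to\infty$. By Section 3.1, nothing can be done when $m\to0$.

An antimode on one segment does not exclude a curved connection between its endpoints. Applying part (i) to each edge of a path gives a statement about such connections.

**Corollary 4.2** *On the event of Theorem 4.1 the following holds for every density and all $\lambda$. Let a polygonal path in $D$ have edges of length at least $r$, none of them on a line in $\mathcal E$. If $f\ge\lambda$ almost everywhere along the path, then the path lies in a single connected component of $\{\widehat U\ge\lambda\}$.*

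Under the conditions of part (iii), the set $\{\widehat U\ge\lambda\}$ lies within distance $2r$ of $\{f\ge\lambda-2\epsilon\}$. Regions separated by a sufficiently wide valley are therefore told apart at the rate (10).

We now consider a complete mode hunting procedure. In the original coordinates, let a measurable rule select at most $K$ candidates in $[0,1)^p$ from the data. Divide $\mathbf R^p$ into grid cells of side $\rho$, where $1/\rho\le n$ is an integer.

To any two cells of $[0,1)^p$ whose centers have distance $d\ge3\sqrt p\,\rho$, assign in advance a *tube*. This is a box with the same axis and midpoint as the segment between the centers, with length $d+\sqrt p\,\rho$ and all other sides $\sqrt p\,\rho$. Candidates in closer cells are not tested against each other. Every other pair is tested by Steps (I)–(III) in its tube, with $\alpha\rho^{2p}/n^3$ in place of $\alpha$ and with $\eta=c\alpha/(K^2M^4)$ for a sufficiently small $c$.

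**Theorem 4.3** *Let $f\le M$ and $n\ge4$. Suppose that one of the following holds.*

*(a) Before testing, each candidate is replaced by an independent uniform point of its cell.*

*(b) $f\ge1/M$ on $[0,1)^p$. The candidates are observations, whose indices are selected using only the cells into which the observations fall. The two endpoints are left out of the sample when a segment is tested.*

*Then the probability that any antimode is falsely declared is at most $\alpha$.*

*Moreover, let $\alpha,K,M,r$ and $\delta>0$ be fixed, and let $n\rho^{p-1}/\log n\to\infty$. Then, with probability tending to one, an antimode is declared on every tested segment that has $d\ge\delta$ and depth at least $\delta$ in its tube.*

In case (b) no artificial randomness is used. It is supplied by the digits of the data that the selection rule ignores.

The last result shows that (10) cannot be substantially improved. Let $\Gamma=\{(x,y)\in D^2:\ x_1\le1/8,\ y_1\ge7/8\}$.

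**Theorem 4.4** *Let $v\le1$, $M\ge2$ and $r\le1/50$. Let $(x,y)$ have an arbitrary distribution on $\Gamma$, independent of the sample, and let $\varphi$ satisfy (9) for all densities bounded by $M$. For $\gamma>0$, $\beta\in[0,1]$ and $L_0>0$ there are $c'>0$ and $m_0$, depending only on $p,\gamma,\beta,L_0$, such that the following holds for $m\ge m_0$.*

*(i) There is a density $f$ satisfying A1 and A2 with $P_f(\varphi=1)\le\alpha+\gamma$, although all segments in $\Gamma$ have depth at least*

$$c'(\log m)^{-2}\Big(\frac{\log m}m\Big)^{\frac{1+\beta}{2\beta+p}}.$$

*(ii) Let $\delta=c'm^{-2/(p+2)}$. There is a density equal to $1+\delta\cos(2\pi z_1)$ on $D$ with $P_f(\varphi=1)\le\alpha+\gamma$, although all segments in $\Gamma$ have depth at least $\delta$.*

**Discussion of the results.**

a) For $(x,y)$ uniform on $\Gamma$, the test (8) satisfies (9) with $\alpha+64\eta$ in place of $\alpha$. Theorems 4.1 and 4.4 thus concern the same problem, and their rates differ by the factor $(\log m)^{9/2}$. We have not determined the exact power of the logarithm, nor the best dependence on $\eta$ and $r$.

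b) The constants are conservative, and we make no claim about performance at small sample sizes.

## 5 Proofs of main results

Within a window, $g_j$ denotes the function obtained by averaging $g$ over the cubes of level $j$. Let $H_i=f_i-f_{i-1}$ and $V_i(A)=\int_AH_i^2$. Define $\Phi(S)$ as in (6) with $V_i$ in place of $\widehat V_i$. We drop the index of $\kappa_k,\mu_k,\theta_k$ when $k$ is fixed.

**Proof of Theorem 4.1.** We work on the event of Lemma 6.3. There, for every usable $k$ and every chain $S$ of depth $k$,

$$\Big|\int_{S_k}(\widehat f_k-f)\Big|\le\kappa\pi(S),\qquad |\widehat\Phi(S)-\Phi(S)|\le\tfrac12\Phi(S)+\kappa\pi(S). \tag{11}$$

*Extension to chains of double depth.* Fix a usable $k$, put $J=2k$, and let $Y=\pm(\lambda-f)$. We first show that every chain $S$ of depth $J$ satisfies

$$T_k^\pm(\lambda)\le\int_{S_J}Y+6\kappa\pi(S). \tag{12}$$

Let $S^\circ$ be the chain $S$ stopped at level $k$. Obtain $S'$ from $S^\circ$ by replacing $S_k$ with $S_k'=S_k\cap\{Y_k\le4\kappa2^k\}$. Since $\widehat\Phi$ does not involve the last set of a chain, $\widehat\Phi(S')=\widehat\Phi(S^\circ)$. Apply the first inequality of (11) to $S'$ and the second to $S^\circ$. This gives

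$$T_k^\pm(\lambda)\le\int_{S_k'}Y+4\kappa\pi(S')-\tfrac12\Phi(S^\circ)+\kappa\pi(S). \tag{13}$$

A cube $Q\subset S_k$ of level $k$ contributes to $\int_{S_k'}Y+4\kappa[\pi(S')-\pi(S^\circ)]$ the amount

$$|Q|\min\{Y_k,4\kappa2^k\}\le|Q\cap S_J|\,Y_k+4\kappa2^k|Q\setminus S_J|.$$

Because $2^k|S_k\setminus S_J|\le\pi(S)-\pi(S^\circ)$, it follows that

$$\int_{S_k'}Y+4\kappa\pi(S')\le\int_{S_J}Y_k+4\kappa\pi(S). \tag{14}$$

For $k<i\le J$ we have $\int_{S_{i-1}}H_i=0$ and $S_{i-1}\subset S_{2k-i}$. Hence

$$\Big|\int_{S_J}H_i\Big|\le\int_{S_{i-1}\setminus S_J}|H_i|\le\frac{V_i(S_{2k-i})}{2^{i+1}\kappa}+2^{i-1}\kappa|S_{i-1}\setminus S_J|.$$

Summing over $i$ and using $\sum_{i\le j}2^{i-1}\le2^j$ yields

$$\Big|\int_{S_J}(Y-Y_k)\Big|\le\tfrac12\Phi(S^\circ)+\kappa\pi(S). \tag{15}$$

Now (13)–(15) imply (12).

*Few chords violate the bounds.* Call the chord of a line in $W$ *long* if its length is at least $\sigma/(p+1)$. Let $(k,\lambda)$ be a pair admitted in the definition of $\widehat U_W$ or, under A1, of $\widehat L_W$. Take the corresponding sign in $Y$ and put $E=W\cap\{Y>-\mu\}$. The restrictions on $\lambda$ give $Y+\mu\le2M\mathbf 1_E$ on $W$. In the first case this uses only $f\ge0$.

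Let $\mathcal G$ be the set of lines with a long chord on which $Y\le-\mu$ almost everywhere. Rescale $W$ to the unit cube and define $u_0$ as in Lemma 6.1. Let $\zeta=c\eta\sigma$, with $c$ chosen below, and suppose that $u_0\ge\zeta$. For the chain of Lemma 6.2, inequality (12) and $M2^{-J}\le\kappa$ give

$$0\le T_k^\pm(\lambda)\le-\mu|S_J|+2M|S_J\cap E|+6\kappa\pi(S)\le-\frac{\mu\zeta}2+\frac{26C_1k^2\kappa}{\zeta}.$$

This is impossible with $C_0=60C_1/c^2$ in (3). Thus $u_0<\zeta$.

Let $\mathcal E_W$ consist of the lines with a long chord on which $\operatorname{ess\,inf}f>\widehat U_W$. Under A1 include also those with a long chord on which $\operatorname{ess\,sup}f<\widehat L_W$. Each of these two sets is empty or is covered by an increasing sequence of sets $\mathcal G$ as above.

Let $\Lambda$ be the measure on lines defined in Section 6. By Lemma 6.1 and scaling, $\Lambda(\mathcal E_W)\le2(p+1)\sigma^{p-1}\zeta$ in the coordinates of $D$. Writing $y-x$ in polar coordinates shows that $\nu\le C\Lambda$. There are $\sigma^{-p}$ windows, so $\mathcal E=\bigcup_W\mathcal E_W$ has $\nu(\mathcal E)\le C\zeta/\sigma$. Choose $c$ so that this is at most $\eta$.

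*From chords to segments.* Let $I$ have length at least $r$ and let $z\in I$. Choose a subsegment $I'\ni z$ of length $r$. Its middle piece of length $\sigma$ meets at most $p+1$ windows, because each of the $p$ window indices changes at most once along it. One of these windows, $W$, therefore has a long chord.

That chord has length at most $\sqrt p\,\sigma\le(r-\sigma)/2$, so it lies in $I'$. If the line is not in $\mathcal E$, then $\operatorname{ess\,inf}_If\le\widehat U_W\le\widehat U(z)$. The argument for $\widehat L$ is the same. This proves (i) and (ii).

*Accuracy.* From here on, constants may depend on the quantities listed in (iii). Let $k\ge1$ be the smallest integer with $\theta_k\ge\min\{M,L_02^{-k\beta}\}$. Since $\theta_k\asymp(2^{kp}/t)^{1/2}$, for large $t$ we have $k\ge2$ and

$$2^{-k}\asymp t^{-1/(2\beta+p)},\qquad\theta_k\asymp2^{-k\beta},\qquad\mu_k\asymp k^{5/2}2^{-k(1+\beta)}.$$

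The last relation uses $\beta\le1$. So $\mu_k\le\min\{\epsilon,M\}$ for suitable $C'$ and $t_0$. Minimality gives $\theta_{k-1}<M$, that is, $b_k<M$. The oscillation of $f$ on a cube of level $k$ is at most $\theta$. By Lemma 6.3, $k$ is usable in every window.

Take $Y=\lambda-f$ with $\lambda=\sup_Wf$, or $Y=f-\lambda$ with $\lambda=\inf_Wf$. In both cases $Y\ge0$ on $W$. For $i>k$ we then have both $|H_i|\le\theta$ and $|H_i|\le Y_i+Y_{i-1}$. For any chain $S$ of depth $k$,

$$V_i(S_{2k-i})=V_i(S_k)+V_i(S_{2k-i}\setminus S_k)\le2\theta\int_{S_k}Y+\theta^22^{i-2k}\pi(S).$$

Since $\kappa\ge4\sqrt k\,2^{-k}\theta$, this gives $\Phi(S)\le\frac12\int_{S_k}Y+\frac1{16}\kappa\pi(S)$. By (11), the expression minimized in (7) is at least

$$\int_{S_k}Y-\tfrac32\Phi(S)+\kappa\pi(S)\ge0.$$

Therefore $\widehat U_W\le\sup_Wf+\mu$ and $\widehat L_W\ge\inf_Wf-\mu$, the latter being trivial if $\inf_Wf<\mu$. Windows within distance $r$ of $z$ lie in $B(z)$, and (10) follows.

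Finally, if $\Delta_f(x,y)>2\epsilon$, there are $z',z,z''$ in this order with $\widehat U(z)<\min\{\widehat L(z'),\widehat L(z'')\}$ and with $B(z)$ disjoint from $B(z')\cup B(z'')$. The points are then more than $4r$ apart, which leaves room for the subsegments in (8). □

**Proof of Theorem 4.3.** Apply Theorem 4.1 to every tube and, in case (b), to every sample obtained by leaving out two observations. All the resulting events hold together with probability at least $1-\alpha/(2n)$.

Fix a tube and use its coordinates. Its two cells lie in the end blocks $\{z_1\le a\}$ and $\{z_1\ge1-a\}$, where $a=\sqrt p\,\rho/(d+\sqrt p\,\rho)\le1/4$. Each cell fills the fraction $p^{-p/2}$ of its block.

Write a line as $\{(\tau,\xi+\tau\xi'):\tau\in\mathbf R\}$ with $\xi,\xi'\in\mathbf R^{p-1}$. Suppose the endpoints are independent and uniform on the blocks. Given their first coordinates $s,s'$, the pair $(\xi,\xi')$ has density at most $|s-s'|^{p-1}\le1$. It is concentrated on lines that stay in $D$ for $1/4\le\tau\le3/4$. At such a line the density of $\nu$ is at least

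$$\int_{1/4}^{3/4}\int_{1/4}^{3/4}|\tau-\tau'|^{p-1}\,d\tau\,d\tau'>0.$$

Hence the line through independent uniform points of the two cells has a law bounded by $C\nu$.

In case (a), condition on the sample. In case (b), condition on the cells of all observations, which determine the selected indices, and on all observations except the two endpoints. The endpoints are then independent, with densities at most $M^2$ times the uniform densities on their cells.

In both cases the conditioning fixes the event and the set $\mathcal E$ belonging to the tested pair. On that event, the line falls into $\mathcal E$ with conditional probability at most $CM^4\eta$. The probability of any false declaration is thus at most $\alpha/(2n)+CK^2M^4\eta\le\alpha$.

For the second assertion note that $\ell\asymp\log n$ and $m\asymp nd\rho^{p-1}$. So $t\to\infty$ uniformly over tubes with $d\ge\delta$. Apply Theorem 4.1(iii) with $\beta=0$. □

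**Proof of Theorem 4.4.** All densities below agree outside $D$ with a fixed function that is bounded by $1$ and has mass $1-v$.

Let $1/h$ be an even integer. We use two partitions of unity $\{\psi_j\}$ on $D$. For (i) start from the tensor product tent functions on the grid $h\mathbf Z^p$, and for (ii) from the indicators of the grid cubes. In each case add up the functions that differ by a shift of a multiple of $1/2$ in $z_1$, and restrict to $D$. There are at most $Ch^{-p}$ functions $\psi_j$. Their supports have volume at most $Ch^p$, and a segment meets at most $C/h$ of the supports.

By periodicity, $\Psi_j(z)=\psi_j(z)\cos(2\pi z_1)$ has integral zero. For $0\le w_j\le1/2$, the formula

$$f_w=1+\sum_jw_j\Psi_j\quad\text{on }D$$

therefore defines a density, with $1/2\le f_w\le3/2$ on $D$.

If all $w_j\ge\delta$, every segment in $\Gamma$ has depth at least $\delta$. Indeed $\cos(2\pi z_1)\ge1/2$ on $B(x)\cup B(y)$, and $\cos(2\pi z_1)\le-1/2$ on the ball around the point of $[x,y]$ with first coordinate $1/2$.

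We shall choose laws $\Pi_0$ and $\Pi_1$ on $[0,1/2]$, with $\Pi_1$ supported in $[\delta,1/2]$. Let $\bar P_0$ and $\bar P_1$ be the laws of the sample when the $w_j$ are i.i.d. from $\Pi_0$ and $\Pi_1$. Under $\Pi_0$, the density is constant on $[x,y]$ except with probability at most $C\Pi_0(w\ne0)/h$. By (9),

$$\bar P_1(\varphi=1)\le\alpha+C\,\Pi_0(w\ne0)/h+\|\bar P_0-\bar P_1\|_{TV}. \tag{16}$$

It suffices to make each of the last two terms at most $\gamma/2$.

(ii) Choose $h$ with $h\le m^{-2/(p+2)}\le2h$. Let $\Pi_1$ be the point mass at $\delta$, with corresponding density $f^*$. Let $\Pi_0$ put mass $2\delta$ at $1/2$ and the rest at $0$. The middle term of (16) is at most $Cc'$.

The $\Psi_j$ have disjoint supports. With $c_j=v\int_{[0,1]^p}\Psi_j^2/f^*\le4vh^p$ and an independent copy $w'$ of $w$,

$$1+\chi^2(\bar P_0,\bar P_1)=E\Big(1+\sum_jc_j(w_j-\delta)(w_j'-\delta)\Big)^n\le\prod_jE\,e^{nc_j(w_j-\delta)(w_j'-\delta)}.$$

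As $p\ge2$, we have $mh^p\le1$, so the exponents are centered and bounded by $1$ in absolute value. Use $e^s\le1+s+s^2$ for $|s|\le1$ and $\operatorname{Var}w_j\le\delta/2$. The product is at most $\exp(4m^2h^p\delta^2)\le\exp(4c'^2)$. A small $c'$ proves (ii).

(i) Take $h$ within a factor $2$ of $(\log m/m)^{1/(2\beta+p)}$, and put

$$J=\lceil4\log m\rceil,\qquad a=c_1h^\beta,\qquad\delta=c_2ah/J^2.$$

If all $w_j\in[0,a]$, then $|f_w(z)-f_w(z')|\le Ca\min\{1,\|z-z'\|/h\}$. So A2 holds and $a\le1/2$ when $c_1$ is small. Let $\Pi_0,\Pi_1$ be the laws of Lemma 6.4. The middle term of (16) is at most $Cc_2$, which is at most $\gamma/2$ for small $c_2$.

To bound the last term, change the law of one coordinate $w_j$ at a time and condition on the others. The density is then $g+w_j\Psi_j$, where $g$ is a density with $g\ge1/2$ on $D$. Its likelihood ratio with respect to a sample from $g$ is $\sum_sw_j^sG_s$. Here $G_s$ is the elementary symmetric polynomial of degree $s$ in the variables $\Psi_j(X_i)/g(X_i)$, $i\le n$.

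Under $g$ these variables are independent and centered. The $G_s$ are therefore orthogonal, and $EG_s^2\le(Cmh^p)^s/s!$. For small $c_1$ we have $Cmh^pa^2\le J/e^2$. The terms with $s\le J$ cancel because the moments match, so one change costs at most

$$\Big(\sum_{s>J}\frac{(J/e^2)^s}{s!}\Big)^{1/2}\le\Big(\sum_{s>J}e^{-s}\Big)^{1/2}\le m^{-2}$$

in total variation. There are at most $Ch^{-p}\le Cm$ changes, and so the last term of (16) tends to zero. Some $f_w$ with all $w_j\ge\delta$ then has power at most $\alpha+\gamma$, and $\delta$ has the asserted order. □

## 6 Miscellaneous results

Let $d\omega$ be the uniform probability measure on the unit sphere. For a Borel set $\mathcal G$ of lines put

$$\Lambda(\mathcal G)=\int\int_{\omega^\perp}\mathbf 1\{z+\mathbf R\omega\in\mathcal G\}\,dz\,d\omega,\qquad u(z)=\int\mathbf 1\{z+\mathbf R\omega\in\mathcal G\}\,d\omega.$$

In the first two lemmas $W$ is the unit cube, so that $u_0=\int_Wu\le1$. The first is a dyadic form of the averaging lemma of Golse et al. (1988). We include its proof.

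**Lemma 6.1** *Let $p\ge2$, and let every line in $\mathcal G$ meet $W$ in length at least $1/(p+1)$. Then $\Lambda(\mathcal G)\le(p+1)u_0$ and*

$$\sum_{j\ge0}2^j\int_W(u-u_j)^2\le Cu_0.$$

**Proof.** By Fubini's theorem, $u_0$ is the $\Lambda$-integral of the chord length over $\mathcal G$. This gives the first claim.

Fix a smooth compactly supported $\chi$ equal to $1$ on $W$. Put $g_\omega(z)=\chi(z)\mathbf 1\{z+\mathbf R\omega\in\mathcal G\}$ and $g=\int g_\omega\,d\omega=\chi u$. The indicator is constant in the direction $\omega$, so $\omega\cdot\nabla g_\omega$ is $\omega\cdot\nabla\chi$ times the same indicator. Hence

$$\int\big(\|g_\omega\|_2^2+\|\omega\cdot\nabla g_\omega\|_2^2\big)\,d\omega\le C\Lambda(\mathcal G)\le Cu_0.$$

With $\mathcal F$ denoting the Fourier transform, the Cauchy–Schwarz inequality gives

$$|\mathcal Fg(\xi)|^2\le\int\frac{d\omega}{1+(\omega\cdot\xi)^2}\ \int\big(1+(\omega\cdot\xi)^2\big)|\mathcal Fg_\omega(\xi)|^2\,d\omega.$$

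The first factor is at most $C/\|\xi\|$, because $\omega\cdot\xi/\|\xi\|$ has a bounded density on $[-1/2,1/2]$ and the integrand is at most $1/\|\xi\|$ elsewhere. By Plancherel's theorem, $\int\|\xi\|\,|\mathcal Fg|^2\,d\xi\le Cu_0$.

Writing the variance on each cube as a double integral shows that

$$\int_W(u-u_j)^2\le2^{jp}\int_{\|h\|\le\sqrt p\,2^{-j}}\|g(\cdot+h)-g\|_2^2\,dh.$$

Multiply by $2^j$ and sum over $j$. The result is at most

$$C\int\frac{\|g(\cdot+h)-g\|_2^2}{\|h\|^{p+1}}\,dh\le C\int\|\xi\|\,|\mathcal Fg(\xi)|^2\,d\xi,$$

since $\int\|h\|^{-p-1}|e^{ih\cdot\xi}-1|^2\,dh$ is a finite multiple of $\|\xi\|$. □

**Lemma 6.2 (Carving out a region of small perimeter.)** *In the setting of Lemma 6.1 suppose that $u_0\ge\zeta>0$, and that every line in $\mathcal G$ meets the Borel set $E\subset W$ in length zero. Then for every $J\ge1$ there is a chain $S$ of depth $J$ with*

$$|S_J|\ge\zeta/2,\qquad\pi(S)\le C_1J^2/\zeta,\qquad|S_J\cap E|\le C_12^{-J}/\zeta.$$

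**Proof.** Use the decreasing thresholds $\tau_j=\frac{u_0}4(2-j/J)$, and put $S_j=S_{j-1}\cap\{u_j>\tau_j\}$. On $S_{j-1}\setminus S_j$ we have $u_{j-1}-u_j>u_0/(4J)$. Also $\int_W(u_j-u_{j-1})^2\le\int_W(u-u_{j-1})^2$. Chebyshev's inequality and Lemma 6.1 give $\pi(S)\le1+CJ^2/u_0$.

On each deleted cube the average of $u$ is at most $u_0/2$. Since $u\le1$, we get $|S_J|\ge\int_{S_J}u\ge u_0/2$.

By Fubini's theorem $\int_Eu=0$. Hence $u_J-u>u_0/4$ almost everywhere on $S_J\cap E$, and Lemma 6.1 gives $|S_J\cap E|\le C2^{-J}/u_0$. □

**Lemma 6.3** *For every density $f$ there is an event of probability at least $1-\alpha$ on which the following holds in all windows.*

*(i) The inequalities (11) hold for every usable $k$ and every chain of depth $k$.*

*(ii) Let $k\ge1$. If $f\le M$ on $W$, $b_k\le M$, and $f$ oscillates by at most $\theta_k$ on each cube of level $k$, then $k$ is usable.*

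**Proof.** *The event.* We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). For bounded $\phi$, $s>0$ and $P\in\{P_1,P_2\}$, with probability at least $1-2e^{-s}$,

$$\Big|P\phi-\int\phi f\Big|\le\Big(\frac{2s}N\int\phi^2f\Big)^{1/2}+\frac sN\|\phi\|_\infty. \tag{17}$$

For $\phi\ge0$ the right side is at most $\frac12\int\phi f+2s\|\phi\|_\infty/N$.

Let $k^*$ be the largest $k\ge1$ with $b_k\le M$. If there is none, there is nothing to prove. A window has $N_0\le2(Mm\sigma^p)^2$ cubes of level at most $2k^*$. For these cubes $Q$ and for $1\le i\le2k^*$ we require (17) in three cases:

- for $P_1$ and $\phi=\mathbf 1_Q$, with $s=\ell$;
- for $P_2$ and $\phi=\widehat H_i\mathbf 1_Q$ or $\widehat H_i^2\mathbf 1_Q$, with $s=\ell$, conditionally on the first group;
- for $P_1$ and $\phi=H_i\mathbf 1_A$, where $A$ is $W$ with any $q\ge0$ of these cubes removed, with $s=(1+q)\ell$.

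Since $2k^*\le N_0$ and $\sum_qN_0^qe^{-(1+q)\ell}\le2e^{-\ell}$, the failure probability in one window is at most $10N_0^2e^{-\ell}\le\alpha\sigma^p$. Assume from now on that all these inequalities hold.

For $Q$ of level $j$ we have $\ell/N=b_j|Q|$. The first case of (17) therefore reads

$$|\widehat f_j-f_j|\le\sqrt{2b_jf_j}+b_j\le\tfrac12f_j+2b_j. \tag{18}$$

Next suppose that $b_k\le M$ and that (4) holds. Let $k<i\le2k$, and let $Q$ have level $j\le2k-i$. Then $b_j\le b_i$, $b_ib_j\le M^2$ and $\|\widehat H_i\|_\infty\le2(M+b_i)$. It follows that $b_j\|\widehat H_i\|_\infty^2\le16M^2b_i$, and so

$$\Big|P_2(\widehat H_i^2\mathbf 1_Q)-\int_Q\widehat H_i^2f\Big|\le\tfrac12\int_Q\widehat H_i^2f+32M^2b_i|Q|. \tag{19}$$

*Proof of (i).* We use a summation rule. Let $Z$ be an additive set function with $|Z(Q)|\le a\sqrt{b_j}\,|Q|$ for all cubes of level $j\le l$. The set $S_l$ is $W$ with disjoint cubes removed, and $2^{-j}\sqrt{b_j}$ is nondecreasing because $p\ge2$. Hence

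$$|Z(S_l)|\le a\,2^{-l}\sqrt{b_l}\;\pi(S). \tag{20}$$

Let $k$ be usable and put $e_k=2^{-k}\sqrt{Mb_k}$, so that $\kappa\ge8\sqrt k\,e_k$. By (4) and (18), $f_j\le4M+8b_j$ for $j\le2k$. For $j\le k$, (18) then gives $|\widehat f_j-f_j|\le6\sqrt{Mb_j}$. By (20), $|\int_{S_k}(\widehat f_k-f)|\le6e_k\pi(S)$. This proves the first inequality of (11).

Now fix $k<i\le2k$ and put $l=2k-i$, so that $b_ib_l=b_k^2$ and $2^{-l}Mb_k=2^ie_k^2$. Both $\int_{S_l}\widehat H_if$ and $P_1(H_i\mathbf 1_{S_l})$ equal $\int_{S_l}\widehat H_iH_i$. Therefore

$$\widehat V_i(S_l)-V_i(S_l)=\Big[P_2(\widehat H_i\mathbf 1_{S_l})-\int_{S_l}\widehat H_if\Big]+\Big[P_1(H_i\mathbf 1_{S_l})-\int_{S_l}H_if\Big]. \tag{21}$$

For $Q$ of level $j\le l$, (5) and (19) give $\int_Q\widehat H_i^2f\le264M^2b_i|Q|$. By (17),

$$\Big|P_2(\widehat H_i\mathbf 1_Q)-\int_Q\widehat H_if\Big|\le\big(\sqrt{528}\,M\sqrt{b_ib_j}+2b_j(M+b_i)\big)|Q|\le27M\sqrt{b_ib_j}\,|Q|.$$

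By (20), the first bracket in (21) is at most $27\cdot2^ie_k^2\pi(S)$ in absolute value.

For the second bracket, the number $q$ of cubes deleted up to level $l$ satisfies $1+q\le2^{l(p-1)}\pi(S)$. Thus $s/N\le2^{-l}b_l\pi(S)$. Both $f_i$ and $|H_i|$ are at most $8(M+b_i)$, and $\int_{S_l}H_i^2f=\int_{S_l}H_i^2f_i$. So (17) bounds the absolute value of the second bracket by

$$\tfrac12V_i(S_l)+16(M+b_i)2^{-l}b_l\,\pi(S)\le\tfrac12V_i(S_l)+32\cdot2^ie_k^2\pi(S).$$

Divide (21) by $2^i\kappa$ and sum over $i$. Since $59ke_k^2\le\kappa^2$, the second inequality of (11) follows.

*Proof of (ii).* Here (18) implies (4), so (19) is available. To obtain (5) it suffices to show that $\int_Q\widehat H_i^2\le36Mb_i|Q|$, since $\frac32\cdot36+32\le100$.

If $b_i\le M$, then (18) gives $|\widehat H_i-H_i|\le5\sqrt{Mb_i}$. As $|H_i|\le\theta_k\le\sqrt{Mb_i}$, we get $\widehat H_i^2\le36Mb_i$.

If $b_i>M$, then (4), used at level $i$ and at the level of $Q$, gives

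$$\int_Q\widehat H_i^2\le\int_Q\widehat f_i^{\,2}\le4b_i\int_Q\widehat f_i\le16Mb_i|Q|.\qquad\square$$

The last lemma is a standard Chebyshev construction (cf. Wu and Yang, 2019).

**Lemma 6.4** *Let $J\ge1$ be an integer and $0<\delta\le a/(4J^2)$. There are laws $\Pi_0$ on $[0,a]$ and $\Pi_1$ on $[\delta,a]$ with equal moments up to order $J$ such that $\Pi_0(w\ne0)\le3J^2\delta/a$.*

**Proof.** Let $\tau_0<\dots<\tau_J$ be the extremal points of the Chebyshev polynomial of degree $J$ on $[\delta,a]$. By Lagrange interpolation, $R(0)=\sum_jc_jR(\tau_j)$ for all polynomials $R$ of degree at most $J$, where $c_j=\prod_{l\ne j}\tau_l/(\tau_l-\tau_j)$ has sign $(-1)^j$. Inserting a constant and the Chebyshev polynomial gives

$$\sum_jc_j=1,\qquad\sum_j|c_j|=\cosh\big(2J\operatorname{artanh}\sqrt{\delta/a}\,\big)\le1+5J^2\delta/a.$$

Here we used $\operatorname{artanh}s\le1.1s$ on $[0,1/2]$ and $\cosh s\le1+s^2$ on $[0,1.1]$. Thus $b=\sum_jc_j^-\le3J^2\delta/a$.

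Let $\Pi_1$ put mass $c_j^+/(1+b)$ at $\tau_j$. Let $\Pi_0$ put mass $c_j^-/(1+b)$ at $\tau_j$ and mass $1/(1+b)$ at $0$. The interpolation formula says that their moments agree up to order $J$. □
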